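# On the Number of Support Changes in a Sparse Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the algorithm of Wu and Xu, as extended by Moudafi, for finding a sparse $y\in\mathbb R^N$ such that $Ky$ lies in a closed convex set $Q$. Its analysis rests on the fact that the support eventually stops changing, and we determine how many changes can come first. First, for $K$ of rank at least three, their number is bounded independently of $Q$ and of the starting point if and only if the columns of $K$ form a tight frame. Second, over the matrices with $KK^*=I$ and $N\ge3$, the worst case has exact order $N(1+\lambda/\gamma)$, where $\lambda,\gamma>0$ are the parameters of the model. Third, in the extension announced for split feasibility problems, the support may change forever, already in $\mathbb R^3$.

**Keywords:** $l_0$-norm; Moreau envelope; hard thresholding; support identification; tight frame; split feasibility

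**MSC:** 65K10; 90C26; 49M37; 42C15

## 1. Introduction

Iterative hard thresholding [1] and related methods for $l_0$ regularization [2–4] are usually analyzed in two stages. One shows that the support becomes constant, and then treats the rest of the run as a convex method on a subspace. Wu and Xu [5] took this route to invert incomplete Fourier transforms with the Moreau envelope of the $l_0$-norm. Moudafi [6] replaced their equation $Ky=r$ by an inclusion $Ky\in Q$, kept the hypothesis $KK^*=I$, and announced a further extension to split feasibility problems.

The closest quantitative result we know on the first stage is due to Lu ([2], Theorem 3.4(i)); see also ([7], Section 4.3). Each change of support lowers the objective by at least a fixed amount, so the number of changes is at most proportional to the initial objective gap. In the present model, this estimate grows quadratically with the initial residual.

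The purpose of this paper is to find out when this dependence on the data can be removed. If $KK^*=I$, we prove that there are at most $672N(1+\lambda/\gamma)$ changes, for every $Q$ and every starting point (Theorem 1). Three constructions then show how little room is left.

- If $K$ has rank at least three and $KK^*$ is not a multiple of $I$, the number of changes is unbounded as $Q$ varies, even from the starting point $0$ (Theorem 2).
- For $N\ge3$, the order $N(1+\lambda/\gamma)$ is attained with $K=I$ and a polyhedron $Q$. Over feasible starting points, the worst case under $KK^*=I$ is asymptotic to $N\lambda/\gamma$ as $N$ and $\lambda/\gamma$ tend to infinity (Theorem 3).
- For split feasibility problems, one coordinate can enter and leave the support according to any prescribed infinite binary sequence (Theorem 4). The analysis of [6] therefore does not carry over to that setting in general.

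Theorems 2 and 4 use the standard device of building a convex set from prescribed points and outer normals; see [8]. Other convex counterexamples obtained by interpolation can be found in [9]. We do not rely on the convergence theorems of [5,6], and we place no restriction on $\lambda/\gamma$.

## 2. A Sparse Regularization Model

We refer to [10] for basic facts on projections and monotone operators. Let $K$ be a real $d\times N$ matrix, let $Q\subset\mathbb R^d$ be nonempty, closed and convex, and let $\lambda,\gamma>0$. The model of [6] is
$$\min_{x,y\in\mathbb R^N}\ \frac12\|(I-P_Q)Ky\|^2+\frac{\gamma}{2\lambda}\|x-y\|^2+\gamma\|x\|_0 .$$
With $t:=\lambda/\gamma$, Algorithm (18) of [6] starts from $y_0\in\mathbb R^N$ and computes
$$x_{k+1}\in \operatorname{prox}_{\lambda\|\cdot\|_0}(y_k),\qquad y_{k+1}=\big(I+tK^*(I-P_Q)K\big)^{-1}(x_{k+1}).\tag{1}$$
The inverse is single valued, being the resolvent of a maximal monotone operator. We call any sequence satisfying (1) an *orbit*, and define its *number of support changes* by
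$$\nu:=\sum_{k\ge1}\big|\operatorname{supp}(x_{k+1})\,\triangle\,\operatorname{supp}(x_k)\big| .$$

Dividing the iterates and $Q$ by $\sqrt{2\lambda}$, with $t$ unchanged, does not affect the supports. **We therefore assume throughout that $\lambda=1/2$.** The proximity operator then keeps the entries of modulus greater than $1$ and sets to zero those of modulus less than $1$. At modulus $1$ it may do either.

The time of the last change admits no uniform bound. For $N=d=1$, $K=1$, $Q=\{1-\varepsilon\}$ and $y_0=2$, it tends to infinity as $\varepsilon\downarrow0$. This is why we count the changes.

Suppose for the rest of this section that $KK^*=I$, and put
$$D:=K^{-1}(Q),\qquad \theta:=\frac{t}{1+t},\qquad \rho:=1-\theta=\frac1{1+t}.$$
Since $D=K^*Q+\ker K$ and $K^*$ is an isometry onto $(\ker K)^\perp$, we have $K^*(I-P_Q)K=I-P_D$. The map $P_D$ is constant on the half-line issued from $P_Dx$ and passing through $x$. The second half of (1) thus becomes
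$$y_k=\rho x_k+\theta P_Dx_k,\qquad P_Dy_k=P_Dx_k.\tag{2}$$
(Formula (33) of [6] has $t/2$ in place of $\theta$; the two coefficients agree only for $t=1$.) We define $x_0:=P_Dy_0+(y_0-P_Dy_0)/\rho$, so that (2) also holds for $k=0$.

For comparison, we record what Lu's argument [2] gives here.

**Proposition 1.** *If $KK^*=I$, then $\nu\le(1+t)\big(N+\theta\operatorname{dist}^2(x_0,D)\big)$. In particular, $\nu\le N(1+t)$ if $Ky_0\in Q$.*

**Proof.** Put $d_k=x_k-P_Dx_k$ and $\delta_k=x_{k+1}-x_k$. The point $x_{k+1}$ minimizes $\|x\|_0+\|x-y_k\|^2$, and $y_k=x_k-\theta d_k$. Comparison with $x=x_k$ gives
$$\|x_{k+1}\|_0+\|\delta_k\|^2+2\theta\langle d_k,\delta_k\rangle\le\|x_k\|_0 .$$
Also, $\operatorname{dist}^2(x_{k+1},D)\le\|d_k+\delta_k\|^2$. Hence $\theta\operatorname{dist}^2(x_k,D)+\|x_k\|_0$ drops by at least $\rho\|\delta_k\|^2$ at step $k$. For $k\ge1$, each index entering or leaving the support contributes at least $1$ to $\|\delta_k\|^2$. □

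## 3. A Uniform Bound for Tight Frames

Without thresholding, iteration (2) would move along a straight line, and the residual $x_k-y_k$ would be exactly $\rho^k(x_0-y_0)$. We measure the deviation from this motion. The next proposition shows that, in each coordinate, thresholding can feed only a bounded amount into the deviation, however large the residual is.

**Proposition 2.** *Let $(x_k)_{k\ge0}$ and $(y_k)_{k\ge0}$ be real sequences with $x_{k+1}\in\operatorname{prox}_{\frac12|\cdot|_0}(y_k)$. Define*
$$\begin{aligned}g_k&=x_k-y_k,& b_k&=\rho^kg_0,& q_k&=g_k-b_k,\\ e_k&=y_k-x_{k+1},& s_k&=(q_{k+1}-q_k)/\theta,& u_k&=-e_k-q_k-s_k.\end{aligned}\tag{3}$$
*Then, for every $n\ge1$,*
$$\sum_{k<n}(e_k^2-q_k^2)\le2+\frac4\theta .\tag{4}$$
*Moreover, the number of indices $k<n$ for which exactly one of $x_k,x_{k+1}$ vanishes is at most*
$$32+80\,\theta\sum_{k<n}(|u_k|+|s_k|)^2.\tag{5}$$

**Proof.** If $x_{k+1}\ne0$, then $e_k=0$. Otherwise $e_k=y_k\in[-1,1]$.

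Call an interval of integers $[j,k]\subset[0,n-1]$ an *excursion* if $x_j=x_{k+1}=0$ and $x_l\neq0$ for $j<l\le k$. We allow $j=k$. Distinct excursions are disjoint. On an excursion, $y_j=-g_j$ and $y_l=y_{l-1}-g_l$ for $j<l\le k$, so that
$$e_k=y_k=-\sum_{l=j}^kg_l.\tag{6}$$

*Proof of (4).* The indices outside all excursions are those before the first zero of $x_0,\dots,x_n$ and those from its last zero onward, or all indices if there is no zero. At most one of them has $e_k\ne0$, so together they contribute at most $1$. An excursion $[j,k]$ contributes
$$J=e_k^2-\sum_{l=j}^kq_l^2\le1 .$$
We bound $J$ in two further ways.

First, $|g_j|\ge|e_k|$. Indeed, equality holds if $j=k$, while $|g_j|=|y_j|\ge1$ if $j<k$. Thus $|q_j|\ge|e_k|-|b_j|$. Since $|e_k|\le1$, it follows that
$$J\le e_k^2-q_j^2\le2|b_j|.$$
As $|b_j|$ decreases geometrically, the excursions with $|b_j|<2$ contribute at most $4/\theta$ in total.

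Second, suppose $|b_k|\ge2$. The numbers $b_j,\dots,b_k$ have the same sign and modulus at least $2$. By (6),
$$\Big|\sum_{l=j}^kq_l\Big|\ge2(k-j+1)-1\ge k-j+1 .$$
Some $|q_l|$ is therefore at least $1$, and $J\le0$.

At most one excursion satisfies $|b_j|\ge2>|b_k|$, and it contributes at most $1$. This proves (4).

*Proof of (5).* Let $E$ be the number of excursions with $j<k$. The number to be bounded is at most $2E+2$. Put $A_m=|u_m|+|s_m|$. Whenever $e_m=0$, the definitions (3) give
$$q_m=-u_m-s_m,\qquad q_{m+1}=-u_m-\rho s_m,\qquad g_{m+1}=\rho g_m-\theta u_m.\tag{7}$$
In particular, $|q_m|$ and $|q_{m+1}|$ are then at most $A_m$.

Consider an excursion with $j<k$. After changing the sign of all the sequences if necessary, we have $g_j\ge1$. By (6), $g_l\le0$ for some $l\in(j,k]$, and (7) applies for $j\le m<l$. Let $\chi$ be the projection of $\mathbb R$ onto $[1/2,1]$. Then $\chi(g_j)-\chi(g_l)=1/2$.

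At a step $m\in[j,l)$ with $\chi(g_{m+1})<\chi(g_m)$, we have $g_m>1/2$ and $g_{m+1}<1$. Hence $g_m\ge\chi(g_m)$ and $\chi(g_{m+1})\ge g_{m+1}$, and (7) yields
$$\chi(g_m)-\chi(g_{m+1})\le\chi(g_m)-\rho\chi(g_m)+\theta|u_m|\le\theta(1+A_m).$$
If $A_m\ge1/4$, the right side is at most $20\theta A_m^2$. If $A_m<1/4$, it is at most $5\theta/4$, and $b=g-q$ shows that $m$ belongs to
$$M:=\{m:\ |b_m|>1/4,\ |b_{m+1}|<5/4\}.$$
This set does not depend on the choice of sign. All its elements except possibly the first satisfy $1/4<|b_m|<5/4$, and these values $|b_m|$ add up to at most $5/(4\theta)$. So $|M|\le1+5/\theta\le6/\theta$.

Summing over the disjoint excursions, we obtain
$$\frac E2\le\frac{15}2+20\theta\sum_{m<n}A_m^2,$$
which proves (5). □

It remains to couple the coordinates, and firm nonexpansiveness is enough for this.

**Theorem 1.** *Suppose $KK^*=cI$ with $c>0$. For all $\lambda,\gamma>0$, every nonempty closed convex set $Q$ and every orbit of (1),*
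$$\nu\le672\,N\Big(1+c\,\frac\lambda\gamma\Big).$$

**Proof.** Replacing $(K,Q,t)$ by $(K/\sqrt c,\,Q/\sqrt c,\,ct)$ leaves (1) unchanged, so we may assume $c=1$. Define vectors by (3). From (2),
$$(I-P_D)x_{k+1}-(I-P_D)y_k=\frac{g_{k+1}-\rho g_k}{\theta}=\frac{q_{k+1}-\rho q_k}{\theta}=q_k+s_k .$$
Since $x_{k+1}-y_k=-e_k$, we also have $P_Dx_{k+1}-P_Dy_k=u_k$. Firm nonexpansiveness of $P_D$ gives
$$\|u_k\|^2+\|q_k+s_k\|^2\le\|e_k\|^2 .$$
Expanding $q_{k+1}=q_k+\theta s_k$, we find
$$\|q_k+s_k\|^2=\|q_k\|^2+\rho\|s_k\|^2+\frac{\|q_{k+1}\|^2-\|q_k\|^2}{\theta}.$$
We sum over $k<n$, use $q_0=0$, and apply (4) in each coordinate:
$$\sum_{k<n}\big(\|u_k\|^2+\rho\|s_k\|^2\big)\le\sum_{k<n}\big(\|e_k\|^2-\|q_k\|^2\big)\le N\Big(2+\frac4\theta\Big).$$
For real $u$ and $s$, the Cauchy–Schwarz inequality gives $(|u|+|s|)^2\le(1+1/\rho)(u^2+\rho s^2)$. Adding the bounds (5) over the coordinates and letting $n\to\infty$, we conclude that
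$$\nu\le32N+80\,\theta\Big(1+\frac1\rho\Big)\Big(2+\frac4\theta\Big)N=32N+\frac{80(8-2\theta^2)}{\rho}N\le\frac{672N}{\rho}.\qquad\square$$

## 4. Worst-Case Analysis

We begin with the hypothesis on $K$. When $KK^*$ is not scalar, the motion without thresholding can bend. This leaves enough freedom to prescribe one coordinate.

**Theorem 2.** *Let $\lambda,\gamma>0$. Suppose that $K$ has rank at least three and that $KK^*$ is not a multiple of $I$. Then there is an index $i$ with the following property. For every $T\ge1$ and every $(\sigma_1,\dots,\sigma_T)\in\{0,1\}^T$, there is a polytope $Q$ such that every orbit of (1) from $y_0=0$ satisfies*
$$i\in\operatorname{supp}(x_{k+1})\iff\sigma_k=1\qquad(1\le k\le T).$$

**Proof.** Put $G=KK^*$. We claim that $K$ has a nonzero column $\kappa$ such that $\langle Gv,v\rangle$ is not a constant multiple of $\|v\|^2$ on $\kappa^\perp$.

Otherwise, take three linearly independent columns and the three hyperplanes orthogonal to them. Since $d\ge3$, any two of these hyperplanes share a nonzero vector, so the three constants have a common value $c$. The quadratic form $\langle Gv,v\rangle-c\|v\|^2$ then vanishes on three distinct hyperplanes. It is divisible by three nonproportional linear forms and must be zero, contrary to the hypothesis.

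Let $i$ be the index of such a column $\kappa$. Choose orthonormal eigenvectors $f_1,f_2$ of the compression of $G$ to $\kappa^\perp$, with eigenvalues $0\le\mu_1<\mu_2$. Put $V=\operatorname{span}\{f_1,f_2\}$ and $\Lambda=P_VG|_V=\operatorname{diag}(\mu_1,\mu_2)$.

Starting from $w_T=f_1+f_2$, define for $k=T,\dots,1$
$$\omega_k=\frac{w_k}{\|w_k\|},\qquad n_k=w_k-\omega_k,\qquad w_{k-1}=w_k+t\Lambda n_k .$$
Each step multiplies the two coordinates of $w_k$ by the factors $1+t(1-1/\|w_k\|)\mu_l$, $l=1,2$. Consequently, $\|w_k\|>1$ for all $k$, and the ratio of the two coordinates is strictly monotone. The unit vectors $\omega_1,\dots,\omega_T$ are thus distinct, and $n_k$ is a positive multiple of $\omega_k$.

Set $\sigma_0=0$ and $y_0=0$. For $\varepsilon\ge0$ and $1\le k\le T$, define
$$n_k^\varepsilon=n_k+\varepsilon(\sigma_{k-1}-\sigma_k)\kappa,\qquad y_k=y_{k-1}-tK^*n_k^\varepsilon,\qquad \pi_k=Ky_k-n_k^\varepsilon .$$
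Because $n_k\perp\kappa$, we have
$$(y_k)_i=t\varepsilon\|\kappa\|^2\sigma_k.\tag{8}$$
For $\varepsilon=0$, we have $P_VKy_k=w_k-w_0$, hence $P_V\pi_k=\omega_k-w_0$. Therefore
$$\langle n_k,\pi_j-\pi_k\rangle=\|n_k\|\big(\langle\omega_k,\omega_j\rangle-1\big)<0\qquad(j\ne k).$$
By continuity, we can fix $\varepsilon>0$ such that $\langle n_k^\varepsilon,\pi_j-\pi_k\rangle\le0$ for all $j,k$.

Let $Q=\operatorname{conv}\{\pi_1,\dots,\pi_T\}$. These inequalities say that $P_Q(Ky_k)=\pi_k$, and so
$$y_k+tK^*(I-P_Q)Ky_k=y_{k-1}\qquad(1\le k\le T).$$
This relation is preserved when $Q$ and all the $y_k$ are multiplied by the same positive number. Choose that number so that every nonzero entry of $y_0,\dots,y_T$ has modulus greater than $1$. Thresholding then leaves these vectors unchanged. Every orbit from $0$ has $x_{k+1}=y_k$ for $0\le k\le T$, and (8) completes the proof. □

An alternating word gives $\nu\ge T-1$. Together with Theorem 1, this yields a characterization.

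**Corollary 1.** *Fix $\lambda,\gamma>0$ and a matrix $K$ of rank at least three. The supremum of $\nu$ over all nonempty closed convex sets $Q$ and all orbits is finite if and only if the columns of $K$ form a tight frame of $\mathbb R^d$, that is, $KK^*=cI$ for some $c>0$.*

For example, the supremum is finite for the identity of $\mathbb R^3$, but infinite for $K=\operatorname{diag}(1,1,1-\varepsilon)$ whenever $0<\varepsilon<1$.

We turn to the size of the bound. We first describe the final support when $Q$ is a polyhedron, by the fixed-point argument of [5,6].

**Proposition 3.** *Let $K=I$, let $Q$ be a nonempty polyhedron, and let $S$ be the final support of an orbit. Then there is a minimizer $\bar p$ of $\sum_{i\notin S}p_i^2$ over $p\in Q$ such that*
$$|\bar p_i|\ge1\quad(i\in S),\qquad\theta|\bar p_i|\le1\quad(i\notin S).$$

**Proof.** The final support exists by Theorem 1. Let $B$ be the subspace of vectors supported in $S$. For large $k$, we have $x_{k+1}=\rho x_k+\theta P_BP_Qx_k$. The distance between the polyhedra $B$ and $Q$ is attained, so $P_BP_Q$ has a fixed point.

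The Krasnoselskii–Mann theorem [10] states that the iterates of an averaged map of $\mathbb R^N$ with a fixed point converge to a fixed point. Thus $x_k\to\bar x=P_B\bar p$, where $\bar p=P_Q\bar x$. The two bounds follow by passing to the limit in the thresholding step. Finally, the inequality characterizing $P_Q\bar x$ reads $\sum_{i\notin S}\bar p_i(p_i-\bar p_i)\ge0$ for all $p\in Q$, which proves minimality. □

In the next construction, vertices are added one at a time, each much farther away than the preceding ones. A new vertex preserves the changes already obtained and forces one more.

**Theorem 3.** *Let $N\ge3$, $t=\lambda/\gamma>0$ and $K=I$. There are a polyhedron $Q\subset\mathbb R^N$ and a point $y_0\in Q$ such that every orbit from $y_0$ satisfies $\nu\ge N-2$ and*
$$\nu\ge(N-2)\Big(t+\frac1{1+t}\Big)-4-\frac12\ln\big(N(1+t)\big).\tag{9}$$

**Proof.** *Choice of the parameters.* Put $m=N-2$ and $L=m\theta^2/\rho=mt^2/(1+t)$. Define
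$$r_0=1,\qquad r_{l+1}=\big(\sqrt{r_l}+1/\sqrt{r_l}\big)^2=r_l+2+1/r_l .$$
Then $r_1=4$, and summation gives $2l+2\le r_l\le2l+2+\frac12\ln l$ for $l\ge1$. Let $n$ be the largest positive integer with $r_n<L$, or $n=0$ if there is none. We have $r_{n+1}\ge L$ and $n+1\le N(1+t)$, whence
$$2n\ge L-4-\tfrac12\ln\big(N(1+t)\big).\tag{10}$$

Take $0<\alpha<1$ and $\beta>1/\theta$, and put $c=\beta(\beta-\alpha)/m$. As $\alpha\uparrow1$ and $\beta\downarrow1/\theta$, we have $c\to1/L$. If $n\ge1$, we may therefore arrange that $cr_n<1$. There are then numbers $1>h_1>\dots>h_{2n+1}=0$ such that
$$h_j(h_{j-1}-h_j)\ge c\qquad(j=2,4,\dots,2n).\tag{11}$$
Indeed, the values $h_{2l}=\sqrt{cr_{n-l}}$ and $h_{2l-1}=\sqrt{cr_{n-l+1}}$, $1\le l\le n$, are nonincreasing, less than $1$, and give equality in (11). Adding $(2n+1-j)\eta$ to $h_j$, with $\eta>0$ small, makes them strictly decreasing and preserves (11).

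For $1\le j\le2n+1$, put $a_j=\alpha$ if $j$ is odd and $a_j=\beta$ if $j$ is even. Fix $a_0\in(\alpha,1)$. Choose $h_0>1$ so close to $1$ that every convex combination $(a,h)$ of the points $(a_j,h_j)$, $0\le j\le 2n+1$, satisfies
$$h\ge1\ \Longrightarrow\ \alpha<a<1.\tag{12}$$
This is possible because $h\ge1$ forces the total weight of the indices $j\ge1$ to be at most $(h_0-1)/(h_0-h_1)$.

Write $\mathbb R^N=\mathbb R\times\mathbb R^m\times\mathbb R$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Fix $Z_0=Z_1>1/\theta$; the numbers $Z_2,\dots,Z_{2n+1}\ge Z_0$ will be chosen below. Set
$$v_j=(a_j,h_j\mathbf 1,Z_j),\qquad Q_j=\operatorname{conv}\{v_0,\dots,v_j\}+\mathbb R_+(0,0,1),\qquad y_0=v_0 .$$

*The final support.* We claim that, for $j\ge1$ and whatever the $Z_l$, every orbit for $Q_j$ has final support
$$S=\{N\}\ \text{ if $j$ is odd},\qquad S=\{1,N\}\ \text{ if $j$ is even}.\tag{13}$$
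Let $\bar p=(\bar a,\bar h\mathbf 1,\bar z)$ be given by Proposition 3. Since $\theta\bar z>1$, we have $N\in S$.

Suppose that $S$ contains one of the $m$ middle indices. Then $\bar h\ge1$, so (12) gives $\alpha<\bar a<1$, and $1\notin S$. But then $v_1$ gives a strictly smaller value of $\sum_{i\notin S}p_i^2$ than $\bar p$, which is impossible. Thus $S\subset\{1,N\}$.

If $j$ is odd and $1\in S$, then $\bar p$ minimizes $mh^2$. This forces $(\bar a,\bar h)=(\alpha,h_j)$ and contradicts $|\bar a|\ge1$.

If $j$ is even and $1\notin S$, then $(\bar a,\bar h)$ minimizes $a^2+mh^2$ over the convex hull of the points $(a_l,h_l)$, $l\le j$. The unique minimizer is $(\beta,h_j)$, because (11) gives, for $l<j$,
$$\beta(a_l-\beta)+mh_j(h_l-h_j)\ge-\beta(\beta-\alpha)+mc=0 .$$
This contradicts $\theta|\bar a|\le1$, and (13) follows.

*Choice of the $Z_j$.* Say that an orbit *has pattern $j$* if there are times $1\le k_1<\dots<k_j$ such that $1\in\operatorname{supp}(x_{k_l})$ exactly when $l$ is even. We choose the $Z_j$ inductively so that every orbit for $Q_j$ from $y_0$ has pattern $j$. For $j=1$, take $k_1=1$.

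Let $j\ge2$, keep $Q_{j-1}$ fixed, and let $Z_j\to\infty$. We first check that
$$P_{Q_j}x\to P_{Q_{j-1}}x\qquad\text{for every }x.\tag{14}$$
Write $v_j=v_0+(Z_j-Z_0)(0,0,1)+w$, where $w$ does not depend on $Z_j$. A point of $Q_j$ that gives weight $\xi$ to $v_j$ is within $\xi\|w\|$ of $Q_{j-1}$, and its last coordinate is at least $\xi Z_j$. Since $Q_{j-1}\subset Q_j$, we have $\|x-P_{Q_j}x\|\le\operatorname{dist}(x,Q_{j-1})$. The projections are thus bounded, their weights $\xi$ tend to zero, and every cluster point is a nearest point to $x$ in $Q_{j-1}$. This proves (14). By nonexpansiveness, the convergence is uniform on bounded sets.

Suppose that, along a sequence $Z_j\to\infty$, there are orbits for $Q_j$ from $y_0$ without pattern $j-1$. Their $k$th iterates are bounded for each $k$, because $\|x_{k+1}\|\le\|y_k\|$ and $\|y_k-v_0\|\le\|x_k-v_0\|$. By diagonal extraction, we may assume that they converge term by term.

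The proximity operator has a closed graph, so (2) and (14) show that the limit is an orbit for $Q_{j-1}$. It has pattern $j-1$ by induction. Nonzero entries of thresholded vectors have modulus at least $1$, so at the times $k_1,\dots,k_{j-1}$ the approximating orbits eventually have the same supports as the limit. This is a contradiction.

Hence, for a large enough $Z_j$, every orbit for $Q_j$ from $y_0$ has pattern $j-1$. By (13), it also has pattern $j$.

*Counting.* Take $Q=Q_{2n+1}$. The first index changes its status at least $2n$ times. The $m$ middle indices belong to $\operatorname{supp}(x_1)$ but not to the final support. So $\nu\ge m+2n$. Now (9) follows from (10) and the identity $m+L=m\big(t+\frac1{1+t}\big)$. □

Since $t+\frac1{1+t}\ge\frac34(1+t)$, Theorem 3 gives $\nu\ge\max\{1,\frac X4-4-\frac12\ln X\}$ with $X=N(1+t)$. This is at least an absolute constant times $X$. Comparing Theorem 3 with Theorem 1 and Proposition 1, we obtain the following.

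**Corollary 2.** *Let $N\ge3$ and $\lambda,\gamma>0$. The largest value of $\nu$ over all $K$ with $N$ columns and $KK^*=I$, all nonempty closed convex $Q$ and all orbits is $\Theta\big(N(1+\lambda/\gamma)\big)$, with absolute constants. Over the orbits with $Ky_0\in Q$, it is $(1+o(1))N\lambda/\gamma$ as $N\to\infty$ and $\lambda/\gamma\to\infty$.*

The example transfers to incomplete Fourier transforms. Let $N=Rn$ with integers $R\ge2$ and $n\ge3$. Let the rows of $K$ be the orthonormal discrete cosines and sines whose frequencies are multiples of $R$. The range of $K^*$ is then the range of the periodic extension $U:\mathbb R^n\to\mathbb R^N$, which is a multiple of an isometry. If $Q'\subset\mathbb R^n$ is the polyhedron of Theorem 3 and $Q=KUQ'$, then $P_DU=UP_{Q'}$. Thus $U$ maps orbits to orbits and multiplies $\nu$ by $R$. This again gives $(1-o(1))Nt$ changes as $n,t\to\infty$.

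Finally, consider the split feasibility problem of finding $y\in C$ with $Ky\in Q$, where $C$ is closed and convex. The extension suggested at the end of Section 4 of [6] adds the normal cone $N_C$ to the operator being inverted:
$$x_{k+1}\in\operatorname{prox}_{\lambda\|\cdot\|_0}(y_k),\qquad y_{k+1}=\big(I+N_C+tK^*(I-P_Q)K\big)^{-1}(x_{k+1}).\tag{15}$$
Here even the finiteness of $\nu$ is lost, and no rule for breaking ties can restore it.

**Theorem 4.** *Let $\lambda,\gamma>0$, and let $(\sigma_k)_{k\ge0}$ be any sequence in $\{0,1\}$. There are a compact convex set $C\subset\mathbb R^3$ and a point $y_0\in C$ such that (15), with $K=I$ and $Q=C$, generates a unique sequence, and*
$$1\in\operatorname{supp}(x_{k+1})\iff\sigma_k=1\qquad(k\ge0).$$
*If $(\sigma_k)$ is not eventually constant, then $(x_k)$ is bounded but $\|x_{k+1}-x_k\|$ does not tend to zero.*

**Proof.** For $K=I$ and $Q=C$, the second half of (15) is $y_{k+1}=P_Cx_{k+1}$. Put $\zeta_k=2^{-k-2}$ and
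$$a_k=1+\frac{(2\sigma_k-1)\zeta_k^2}{64},\qquad h_k=\sqrt{\tfrac14+\zeta_k^2},\qquad y_k=(a_k,h_k,2+\zeta_k).$$
Let $C$ be the closed convex hull of the $y_k$. No entry of $y_k$ has modulus $1$, and thresholding gives $x_{k+1}=(\sigma_ka_k,0,2+\zeta_k)$. It remains to prove that $P_Cx_k=y_k$ for $k\ge1$.

We have $x_k-y_k=(\delta_k,-h_k,\zeta_k)$ with $|\delta_k|\le2$. Let $j\ne k$ and $\zeta=\max\{\zeta_j,\zeta_k\}$. Then
$$|a_j-a_k|\le\frac{\zeta^2}{32},\qquad|\zeta_j-\zeta_k|\ge\frac\zeta2,\qquad|h_j-h_k|\le\frac12|\zeta_j-\zeta_k| .$$
Using $h_j^2-h_k^2=\zeta_j^2-\zeta_k^2$, we obtain
$$\langle x_k-y_k,\,y_j-y_k\rangle=\delta_k(a_j-a_k)+\frac{(h_j-h_k)^2-(\zeta_j-\zeta_k)^2}{2}\le\frac{\zeta^2}{16}-\frac{3\zeta^2}{32}<0 .$$
Hence $\langle x_k-y_k,p-y_k\rangle\le0$ for all $p\in C$, that is, $P_Cx_k=y_k$. The last assertion holds because $\|x_{k+1}-x_k\|\ge1$ at every change of support. □

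## 5. Conclusions

Among matrices of rank at least three, the hypothesis $KK^*=I$ of [5,6] is, up to scaling, exactly the condition for a bound on the number of support changes that is independent of the convex set and the starting point. Under this hypothesis, the worst case has order $N(1+\lambda/\gamma)$ for $N\ge3$. Once a convex constraint is imposed exactly, the support need not settle at all. We have not optimized the constant $672$, and the characterization leaves open the matrices of rank one or two whose columns do not form a tight frame.

## References

1. Blumensath, T.; Davies, M.E. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* **2008**, *14*, 629–654.
2. Lu, Z. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.* **2014**, *147*, 125–154. Numbering as in arXiv:1211.0056.
3. Shen, L.; Xu, Y.; Zeng, X. Wavelet inpainting with the $\ell_0$ sparse regularization. *Appl. Comput. Harmon. Anal.* **2016**, *41*, 26–53.
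4. Fang, R.; Xu, Y.; Yan, M. Inexact fixed-point proximity algorithm for the $\ell_0$ sparse regularization problem. *arXiv* **2024**, arXiv:2404.17689.
5. Wu, T.; Xu, Y. Inverting incomplete Fourier transforms by a sparse regularization model and applications in seismic wavefield modeling. *J. Sci. Comput.* **2022**, *92*, 48.
6. Moudafi, A. On an extension of a spare regularization model. *Mathematics* **2023**, *11*, 4285.
7. Frost, H.R. Iterative execution of discrete and inverse discrete Fourier transforms with applications for signal denoising via sparsification. *arXiv* **2022**, arXiv:2211.09284.
8. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* **2017**, *27*, 1283–1313.
9. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **2022**, *195*, 553–603.
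10. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
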